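# CONTEXTUAL BANDITS WITH LLM SCORES OF UNKNOWN ACCURACY: OPTIMAL REGRET BY DENOISING AND AUDITING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A large language model (LLM) can score every arm of a contextual bandit, but the scores have an unknown bias $b$ and an unknown noise level $\sigma_s$. We determine, up to logarithmic factors, how much such scores help in a $d$-dimensional linear bandit with $T$ rounds. When contexts and scores do not react to the learner, one algorithm, told neither $b$ nor $\sigma_s$, has regret

$$\tilde O\big(\min\{d\sqrt T,\; bT+\sigma_s\sqrt{dT}+\sqrt T\}\big)$$

on arbitrary changing arm sets of any finite size. Accurate scores thus remove the dimension from the regret, and inaccurate scores cost only logarithmic factors. More generally, a worst-case guarantee $W$ is compatible with regret $\tilde O(bT+\sigma_s\sqrt{dT}+dT/W)$. If contexts may react to the learner, the last term becomes $d^2T/W$. We prove matching lower bounds. The algorithm is statistically, but not computationally, efficient.

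## 1 INTRODUCTION

Recommendation and tutoring systems learn from the rewards of the items they show. A pretrained LLM can also score the items they do not show. Following good scores avoids the cost of exploration, but following bad ones gives linear regret.

Anonymous (n.d.) models each score as the mean reward plus a bias of size at most $b$ plus $\sigma_s$-subgaussian noise. That paper clips the scores to confidence intervals. With no warm-up phase and at most $A_{\max}$ arms, its main theorem asserts regret of order

$$\min\Big\{\big(b+\sigma_s\sqrt{\log(A_{\max}T/\alpha)}\big)T,\ \tilde O(d\sqrt T)\Big\}.\tag{1}$$

This bound charges for the noise in every round, although noise should average out. It is also incorrect: the clipping rule can have linear regret (Appendix A), and no algorithm that is not told $b$ can achieve (1).

We find the optimal replacement for (1). Our contributions are:

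- We denoise the scores uniformly over arms. This reduces the noise term from $\sigma_sT\sqrt{\log A_{\max}}$ to $\tilde O(\sigma_s\sqrt{dT})$ without multiplying the bias by a power of $d$. When $b$ and $\sigma_s$ are known, it gives the minimax rate.
- Our main result treats unknown $b$ and $\sigma_s$ in oblivious environments. A worst-case guarantee $\tilde O(W)$ costs only an additive $\tilde O(dT/W)$, which is $\tilde O(\sqrt T)$ at $W=d\sqrt T$. To our knowledge, this trade-off was previously known only for multi-armed bandits and for a fixed ball or ellipsoid.
- We prove that each term is necessary, and that the optimal additive cost is $d$ times larger when contexts react to the learner.

**Paper Outline:** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the algorithm and the theorems, and Section 5 concludes. The appendices contain the counterexample and all proofs.

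## 2 Related Work

### 2.1 Contextual Bandits

LinUCB has regret $\tilde O(d\sqrt T)$ on arbitrary arm sets (Abbasi-Yadkori et al., 2011). For $K$ unstructured arms, Lattimore (2015) showed that worst-case regret $W$ permits regret of order $KT/W$, and no less, against a favored arm.

The closest result to ours is by Cutkosky et al. (2022). On the fixed unit ball, with a parameter of constant norm, they obtain regret $\tilde O(\sqrt T)$ against a hinted action and $\tilde O(d\sqrt T)$ overall, as well as the frontier $dT/W$. They note that generic model selection gives only the pair $(\sqrt T,d^2\sqrt T)$. Their hint is less informative than our scores. On the other hand, their method relies on the geometry of the ball, which makes the hint's suboptimality cheap to estimate. That route is closed in general: estimating the optimal value to accuracy $\epsilon$ takes order $d/\epsilon^2$ samples on the ball (Maiti et al., 2026) but $d^2/(\epsilon^2\log d)$ on the cube (Meisami, 2026).

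Wei et al. (2020) study per-round predictions for finite policy classes. They measure prediction error against realized losses, so their bounds do not benefit from exact predictions of means when rewards have constant variance.

We use several existing ideas:

- Exploring only arms with a small predicted gap follows Wei et al. (2020), and committing to one random probe for many rounds follows Cutkosky et al. (2022).
- Giving probes effort on many scales is the device of Levin (1987). Subsampling to dilute occasional large errors follows Lykouris et al. (2018).
- Reward-independent designs go back to Auer (2002), and the split-sample inner-product test appears in Diakonikolas et al. (2022). Kania et al. (2025) study tolerant testing in $\ell_p$ norms; we need arbitrary norms.
- The denoiser combines exponential weights, estimation by pairwise tests (Birgé, 2006), and the selection rule of Lepski (1990).

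### 2.2 LLM-Based Bandits

LLM outputs have been used to initialize bandits (Alamdari et al., 2024), as policies in model selection (Chen et al., 2024), and as gated pseudo-observations (Pershin et al., 2026). Ji et al. (2025) exploit the correlation between surrogate and realized rewards in multi-armed bandits. Sridhar et al. (2026) give robust guarantees for surrogate rewards in LLM routing, with bounds that grow with the number of arms. We use the score model of Anonymous (n.d.), in which score noise may be arbitrarily dependent across arms.

## 3 Preliminaries

**Notations.** We write $\|x\|_M^2=x^\top Mx$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $C,C_0,c$ are absolute constants. The symbol $\tilde O$ also hides a fixed power of the logarithm $\ell$ defined below.

**Problem Formulation.** There are $T\ge4$ rounds. In round $t$ the learner sees a finite arm set $\mathcal A_t$, features $e_t(a)\in\mathbb R^d$ and scores $s_t(a)$. It plays $a_t$ and observes only the reward $r_t=r_t(a_t)$. With mean rewards $\mu_t(a)$, the regret is

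$$R_T=\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\mu_t(a)-\mu_t(a_t)\Big).$$

**Reward Model.** The means are $\mu_t(a)=e_t(a)^\top\theta^\star$, with known bounds $\|e_t(a)\|_2\le L$ and $\|\theta^\star\|_2\le S$. For upper bounds we rescale so that $L=1$ and $S\ge1$. For a failure probability $\alpha\in(0,1)$, put

$$\ell=\lceil20\log(2ST/\alpha)\rceil,\qquad \|\theta\|_t=\max_{a\in\mathcal A_t}|e_t(a)^\top\theta|.$$

Fix a $1/T$-net $\Theta$ of the Euclidean ball of radius $S$, with $\log|\Theta|\le d\ell$. Let $\theta^\circ\in\Theta$ be a point nearest to $\theta^\star$.

## 4 Methodology

The algorithm has one tuning parameter, a worst-case budget $W\in[d\sqrt T,T]$. Put $g=W/T$ and $\mathcal G=\{g,2g,4g,\dots\}\cap[g,1]$. We will often use

$$|\mathcal G|\le\ell,\qquad g^2T\ge d^2,\qquad d^2/g\le W,\qquad d/g=dT/W\ge1.$$

### 4.1 Score Denoising

For $u,u'\in\Theta$, choose an arm $a$ attaining $\|u-u'\|_t$. The choice uses only the features and is the same for both orders of the pair. Define the antisymmetric comparison

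$$\psi_t(u,u')=(s_t(a)-e_t(a)^\top u)^2-(s_t(a)-e_t(a)^\top u')^2.$$

For each $v$ in the grid $\{2^j/T:j\ge0\}\cap[1/T,2T]$, let $p_0$ be uniform on $\Theta$, and let $p_t$ solve

$$p_t(u)\propto p_{t-1}(u)\exp\Big(-\frac1{8v^2}\sum_{u'}p_t(u')\psi_t(u,u')\Big).\tag{2}$$

A solution exists by Brouwer's fixed-point theorem. Let $\theta_t^v$ be the mean of $p_t$. Let $v_t$ be the smallest grid value $v$ such that

$$\sum_{s\le t}\|\theta_s^v-\theta_s^{v'}\|_s^2\le160\,v'^2d\ell\quad\text{for all grid values }v'>v.\tag{3}$$

Finally, let $\bar\theta_t$ be nearest to $\theta_t^{v_t}$ in $\|\cdot\|_t$ among the vectors of norm at most $S$ that give every current arm a mean in $[0,1]$. The denoised scores and their errors are

$$\hat\mu_t(a)=e_t(a)^\top\bar\theta_t,\qquad \Delta_t=\|\bar\theta_t-\theta^\star\|_t\le1,\qquad\mathcal E=\sum_{t=1}^T\Delta_t^2.$$

The denoiser never uses rewards. Let $h_t$ maximize $\hat\mu_t$, and put

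$$\Gamma_t(a)=\hat\mu_t(h_t)-\hat\mu_t(a),\qquad\mathcal A_t^\gamma=\{a\in\mathcal A_t:\Gamma_t(a)\le2\gamma\}.$$

### 4.2 Randomized Auditing

Refuting every parameter that disagrees with the scores would be as costly as learning $\theta^\star$. The audit does less. It ensures that each such parameter would probably be detected if it were the true one.

Set $\beta=32\ell g^2T/d$, $H=9\ell$ and $\Lambda=16H\ell$. The following objects are kept separately for each scale $\gamma\in\mathcal G$, with $n=n_\gamma=\lceil d/(g\gamma)\rceil$. Note that

$$n_\gamma\le T,\qquad \gamma n_\gamma\le2d/g,\qquad\sum_{\gamma\in\mathcal G}n_\gamma/T\le4/d.\tag{4}$$

**Probes.** A candidate $u\in\Theta$ is *active* in round $t$ if some arm $a_t(u)\in\mathcal A_t^\gamma$ and sign $\chi_t(u)$ satisfy

$$\chi_t(u)\big(e_t(a_t(u))^\top u-\hat\mu_t(a_t(u))\big)\ge\gamma/2.$$

Fix this arm and sign by a deterministic rule. Cut the active rounds of $u$ into consecutive groups of $n$, the last possibly incomplete. Each group is a *probe* $i$, with owner $u_i=u$. For a complete probe define the affine function

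$$D_i(\theta)=\frac1n\sum_{t\in i}\chi_t(u_i)\big(e_t(a_t(u_i))^\top\theta-\hat\mu_t(a_t(u_i))\big).$$

By construction, $D_i(u_i)\ge\gamma/2$.

**Weights.** Every candidate starts with weight $n/(2T|\Theta|)$. At the end of each round, process the newly completed probes in a fixed order. For probe $i$:

1. Record the current weight of $u_i$ as $m_i$, and then double that weight.
2. Multiply the weight of every $u\in\Theta$ by $e^{-\beta\phi_i(u)}$, where $\phi_i(\theta)=\min\{1,nm_iD_i(\theta)^2\}$.

Let $w_t(u)$ be the weight at the start of round $t$. The weights depend only on features and scores.

**Sampling.** Each probe draws an independent $U_i$, uniform on $(0,1)$. Put

$$q(w,U)=\min\{1,w/U\}\,\mathbf 1\{w/U\ge1/n\},\qquad q_{t,i}=q(w_t(u_i),U_i),\qquad q_i=q(m_i,U_i).$$

Let $Q_t$ be the sum of $q_{t,i}$ over the probes, of all scales, that contain round $t$. If $Q_t\le H$, *execute* at most one of them, choosing $i$ with probability $q_{t,i}/H$, and play $a_t(u_i)$. If no probe is executed, play $h_t$.

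**Alarms.** When a probe with $nq_i\ge\Lambda$ completes, compute

$$\hat D_i=\frac1n\sum_{t\in i}\frac{H}{q_{t,i}}\mathbf 1\{i\text{ is executed at }t\}\,\chi_t(u_i)\big(r_t-\hat\mu_t(a_t)\big).$$

The probe raises an alarm if $nq_i\hat D_i^2\ge\Lambda$.

### 4.3 Integration with Linear Bandits

The audit can react to errors too small to justify switching to LinUCB. We therefore insert a certification phase, which increases exploration only as it confirms larger errors. It uses the test constructed in Lemma 5, with $\tau_k=C_0\sqrt{k\ell}$.

**Algorithm 1** (Denoise, audit, certify). The denoiser runs throughout, and play stops after round $T$.

1. **Audit phase.** Follow Section 4.2 until the end of the first round by which $2\ell$ alarms have been raised.
2. **Certification phase.** Run one stage for each $k=\sqrt d,2\sqrt d,4\sqrt d,\dots$ with $k\le d$. A stage starts with a counter at zero and two empty data sets. Data set $j\in\{1,2\}$ has Gram matrix $V_j=S^{-2}I+\sum ee^\top$ and ridge estimate $\hat\theta_j=V_j^{-1}\sum er$. In each round:
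   - Let $\gamma_t$ be the largest $\gamma\in\mathcal G$ such that $\|e_t(a)\|_{V_j^{-1}}>\gamma/(20\tau_k)$ for some $j$ and some $a\in\mathcal A_t^\gamma$. Put $\gamma_t=0$ if there is none.
   - Put $M=V_1^{-1}+V_2^{-1}$. For each $\gamma\in\mathcal G$ above $\gamma_t$, run the test on
   $$\mathcal X=\{(14\tau_k/\gamma)M^{1/2}e_t(a):a\in\mathcal A_t^\gamma\},\qquad Y_j=M^{-1/2}(\hat\theta_j-\bar\theta_t).$$
   Add $\gamma$ to the counter if the test rejects.
   - If $\gamma_t=0$, play $h_t$. Otherwise take a pair $(a,j)$ witnessing $\gamma_t$, play $a$, and add the observation to data set $j$.
   - End the stage if the counter is at least $W$.
3. **Fallback phase.** Run LinUCB from scratch.

### 4.4 Theoretical Analysis

The first two assumptions are those of Anonymous (n.d.).

**Assumption 1** (Linear rewards). *Rewards lie in $[0,1]$. Given everything observed before $r_t$, including the current scores and the chosen arm, the mean of $r_t$ is $\mu_t(a_t)$, with $\mu_t$ as in Section 3.*

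**Assumption 2** (Biased subgaussian scores). *We have $s_t(a)=\mu_t(a)+b_t(a)+\xi_t(a)$ with $|b_t(a)|\le b$. Given the past and the current arms and features, each $\xi_t(a)$ is centered and $\sigma_s$-subgaussian.*

**Assumption 3** (Oblivious environment). *The sequence $\mathcal C=(\mathcal A_t,e_t,s_t)_{t\le T}$ can be drawn before play. Given $\mathcal C$, the reward vectors are independent across rounds and have means $\mu_t$. The learner's coins are independent of all these variables.*

Assumption 3 covers i.i.d. users and any fixed sequence of users, scored by a frozen LLM whose prompts do not contain the learner's actions or feedback. The learner does not see $\mathcal C$ in advance.

**Theorem 1** (Regret bound for Algorithm 1). *Let $d\sqrt T\le W\le T$. Under Assumptions 1–3, with probability at least $1-\alpha$,*

$$R_T\le\tilde O\Big(\min\Big\{W,\ \underbrace{bT}_{\text{bias}}+\underbrace{\sigma_s\sqrt{dT}}_{\text{noise}}+\underbrace{dT/W}_{\text{audit}}\Big\}\Big).$$

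*The algorithm uses neither $b$ nor $\sigma_s$, and the bound does not depend on the number of arms.*

**Theorem 2** (Reactive environments). *Suppose only Assumptions 1 and 2 hold, and $T\ge d^2$. Each of the following holds with probability at least $1-\alpha$.*

*(a) Always playing $h_t$ gives $R_T=\tilde O(bT+\sigma_s\sqrt{dT}+1)$.*

*(b) For $d\sqrt T\le W\le T$, LinUCB with $W/T$ added to the index of $h_t$ gives*
$$R_T=\tilde O\big(\min\{W,\ bT+\sigma_s\sqrt{dT}+d^2T/W\}\big).$$

**Theorem 3** (Lower bounds). *Let $d\ge2$, $T\ge d^2$, $L=2$ and $S=1$. Fix any algorithm, and consider instances satisfying Assumptions 1 and 2.*

*(a) For all $b,\sigma_s\ge0$, even if they are known, some oblivious instance has $\mathbb ER_T\ge c\min\{d\sqrt T,\ bT+\sigma_s\sqrt{dT}\}$.*

*(b) Let $\sqrt T\le W\le T/128$. If $\mathbb ER_T\le W$ on all oblivious instances with $b=8W/T$ and $\sigma_s=0$, then $\mathbb ER_T\ge c\,dT/W$ on some oblivious instance with exact scores.*

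*(c) Let $d\sqrt T\le W\le T/128$. If $\mathbb ER_T\le W$ on all instances, including reactive ones, then $\mathbb ER_T\ge c\,d^2T/W$ on some instance with exact scores.*

Appendix B contains the proofs. The theorems have three consequences.

First, a learner who knows $b$ and $\sigma_s$ can choose between Theorem 2(a) and LinUCB. Its regret is $\tilde O(\min\{d\sqrt T,\ bT+\sigma_s\sqrt{dT}+1\})$ under the original assumptions, and Theorem 3(a) matches this up to logarithms and the additive one. For unbiased scores with constant noise the rate is $\sqrt{dT}$, where (1) gives $d\sqrt T$.

Second, in oblivious environments, Theorem 1 with $W=d\sqrt T$ attains the same rate without knowing $b$ or $\sigma_s$, at an additive cost $\tilde O(\sqrt T)$. By Theorem 3(a,b), no algorithm that keeps the LinUCB guarantee can improve on this by more than logarithmic factors at any $(b,\sigma_s)$. Theorem 3(b) also rules out (1) for unknown $b$: with failure probability $1/T$, (1) would give bounded expected regret for exact scores together with the LinUCB guarantee.

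Third, Assumption 3 cannot be dropped from Theorem 1. By Theorems 2(b) and 3(c), the optimal audit cost without it is $d^2T/W$.

## 5 Conclusion

Scores with bias $b$ and noise $\sigma_s$ allow regret of order $bT+\sigma_s\sqrt{dT}$. Insuring against bad scores at level $W$ adds $dT/W$ in oblivious environments and $d^2T/W$ in reactive ones. These rates are optimal up to logarithmic factors.

## Limitations

The algorithm enumerates a net of exponential size and solves fixed-point problems. We give no polynomial-time implementation and no experiments. We have not optimized logarithmic factors or tracked gains from small reward variance. Optimality refers to the worst case over arm sets, and Theorem 3(a,c) uses exponentially many arms.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

P. A. Alamdari, Y. Cao, and K. H. Wilson. Jump starting bandits with LLM-generated prior knowledge. arXiv:2406.19317, 2024.

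Anonymous. Contextual bandits with LLM-derived priors and adaptive calibration. Manuscript under review, n.d.

S. Artstein-Avidan, A. Giannopoulos, and V. Milman. *Asymptotic Geometric Analysis, Part I*. AMS, 2015.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.

L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

D. Chen, Q. Zhang, and Y. Zhu. Efficient sequential decision making with large language models. arXiv:2406.12125, 2024.

A. Cutkosky, C. Dann, A. Das, and Q. Zhang. Leveraging initial hints for free in stochastic linear bandits. *ALT*, 2022.

I. Diakonikolas, D. M. Kane, and A. Pensia. Gaussian mean testing made simple. arXiv:2210.13706, 2022.

T. Figiel and N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. *Israel J. Math.*, 1979.

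W. Ji, Y. Pan, R. Zhu, and L. Lei. Multi-armed bandits with machine learning-generated surrogate rewards. arXiv:2506.16658, 2025.

L. Kania, T. Manole, L. Wasserman, and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.

T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.

L. Levin. One-way functions and pseudorandom generators. *Combinatorica*, 1987.

T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. *STOC*, 2018.

A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.

A. Meisami. Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity. arXiv:2612.11476, 2026.

M. Pershin, I. Golovanov, P. Baltabaev, and N. Trankova. Calibration-gated LLM pseudo-observations for online contextual bandits. arXiv:2604.14961, 2026.

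G. Pisier. Holomorphic semi-groups and the geometry of Banach spaces. *Ann. of Math.*, 1982.

A. N. Sridhar, R. Singh, M. Mahdavi, and V. Narayanan. Correlation-aware contextual bandits with surrogate rewards for LLM routing. arXiv:2607.09015, 2026.

C.-Y. Wei, H. Luo, and A. Agarwal. Taking a hint: how to leverage loss predictors in contextual bandits? *COLT*, 2020.

## A Case Study

Algorithm 2 of Anonymous (n.d.) follows the scores for $T_0$ rounds. It then maximizes the scores clipped to ridge confidence intervals. Take two arms with features $(1,0)$ and $(0,1)$, deterministic rewards $1/4$ and $3/4$, and scores $1/4$ and $0$. Assumptions 1–3 hold with $b=3/4$ and $\sigma_s=0$.

While the second arm is unplayed, its interval is centered at zero, so its clipped score is zero. The first arm has a positive score and a positive upper confidence bound, so its clipped score is positive. Hence the second arm is never played, and $R_T=T/2$.

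The bound asserted in that paper is $\frac32T_0+O(\sqrt T\log T)$ here. This is smaller than $T/2$ when $T_0\le T/4$ and $T$ is large. The error is in its inequality (7), which omits the confidence width of the optimal arm.

## B Theoretical Analysis

We use three standard results.

**(F1) Chernoff bounds.** If $X$ is a sum of independent $[0,1]$-valued variables, then each of the events $X\ge2\mathbb EX+\ell$ and $X\le\frac12\mathbb EX-\ell$ has probability at most $e^{-\ell}$.

**(F2) Confidence ellipsoids** (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 11). Let $V_t$ and $\hat\theta_t$ be the ridge Gram matrix and estimate before round $t$, with regularizer $S^{-2}I$. Put $\rho_t(a)=2\sqrt{d\ell}\,\|e_t(a)\|_{V_t^{-1}}$. Then $\sum_t\min\{1,\rho_t(a_t)^2\}\le8d^2\ell^2$. With probability at least $1-e^{-\ell}$, we have $|e_t(a)^\top(\hat\theta_t-\theta^\star)|\le\rho_t(a)$ for all $t$ and $a$. In particular LinUCB, whose index is $e_t(a)^\top\hat\theta_t+\rho_t(a)$, has regret $\tilde O(d\sqrt T)$.

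**(F3) Convex geometry** (see Artstein-Avidan et al., 2015). Let $\mathsf w(B)=\mathbb E\sup_{x\in B}\langle x,G\rangle$ for a standard Gaussian vector $G$. By Sudakov's inequality, a bounded set $B$ contains a Euclidean $\epsilon$-net of size at most $\exp(C\mathsf w(B)^2/\epsilon^2)$. By the $MM^*$ estimate (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1982), every symmetric convex body $B\subset\mathbb R^d$, with polar $B^\circ$, admits an invertible matrix $A$ such that $\mathsf w(AB)\,\mathsf w(A^{-\top}B^\circ)\le Cd\log(2d)$.

### B.1 Denoising

**Lemma 1** (Uniform denoising). *Under Assumptions 1 and 2, if $d\le T$, then with probability at least $1-\ell e^{-\ell}$,*
$$\mathcal E\lesssim\ell^2(b^2T+\sigma_s^2d+1/T).$$

*Proof.* Since $\mathcal E\le T$, we may assume $b\le1$ and $\sigma_s\le\sqrt T$. Fix a grid value $v\ge\sigma_s$, and put $\eta=1/(8v^2)$ and $b'=b+1/T$.

Take logarithms in (2) and average over $u\sim p_t$. By antisymmetry the comparison term vanishes, which identifies the normalizing constant. Hence

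$$\log\frac{p_t(\theta^\circ)}{p_{t-1}(\theta^\circ)}=-\eta\,\mathbb E_{u\sim p_t}\psi_t(\theta^\circ,u)+\mathrm{KL}(p_t\|p_{t-1}).\tag{5}$$

Let $a$ be the arm chosen for the pair $\{\theta^\circ,u\}$. Put $y_u=e_t(a)^\top(u-\theta^\circ)$ and $z_u=2y_u\xi_t(a)-y_u^2/4$. Expanding the squares gives

$$\psi_t(\theta^\circ,u)\le2y_u\xi_t(a)+2|y_u|b'-y_u^2\le z_u-y_u^2/2+4b'^2.$$

Let $G_t=\mathbb E_{u\sim p_{t-1}}e^{\eta z_u}$. The Donsker–Varadhan inequality gives $\eta\mathbb E_{p_t}z_u\le\mathrm{KL}(p_t\|p_{t-1})+\log G_t$. Together with (5), this yields

$$\frac\eta2\,\mathbb E_{u\sim p_t}\|u-\theta^\circ\|_t^2\le\log\frac{p_t(\theta^\circ)}{p_{t-1}(\theta^\circ)}+\log G_t+4\eta b'^2.$$

Because $2\eta^2\sigma_s^2\le\eta/4$, each $G_t$ has conditional mean at most one. By Markov's inequality, $\sum_t\log G_t\le\ell$ with probability at least $1-e^{-\ell}$. Summing over $t$ and applying Jensen's inequality gives

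$$\sum_t\|\theta_t^v-\theta^\circ\|_t^2\le32v^2d\ell+8Tb'^2.\tag{6}$$

The grid has at most $\ell$ values, so with the stated probability (6) holds for every grid value $v\ge\sigma_s$.

Let $v_*$ be the smallest grid value with $v_*\ge\sigma_s$ and $v_*^2d\ge Tb'^2$. For $v\ge v_*$, the right side of (6) is at most $40v^2d\ell$. Thus $v_*$ always satisfies (3), and $v_t\le v_*$ for all $t$.

For each $v\le v_*$, apply (3) at the last round with $v_t=v$, and then use (6) for $v_*$. This gives

$$\sum_{t:v_t=v}\|\theta_t^v-\theta^\circ\|_t^2\le(2\cdot160+2\cdot40)v_*^2d\ell.$$

The vector $\theta^\star$ is feasible in the projection defining $\bar\theta_t$, so $\Delta_t\le2\|\theta_t^{v_t}-\theta^\circ\|_t+2/T$. Sum over $v$ and use $v_*^2d\lesssim\sigma_s^2d+b^2T+1/T$. ∎

Call round $t$ *$\gamma$-bad* if $|\mu_t(a)-\hat\mu_t(a)|\ge\gamma$ for some $a\in\mathcal A_t^\gamma$. Put $F_t=\sum_{\gamma\in\mathcal G}\gamma\,\mathbf 1\{t\text{ is }\gamma\text{-bad}\}$.

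**Lemma 2** (One-round regret). *The regret of arm $a$ in round $t$ is at most $2\Gamma_t(a)+2\min\{\Delta_t,\ g+2F_t\}$.*

*Proof.* Let $\omega=\max_{a'}\big(|\mu_t(a')-\hat\mu_t(a')|-\Gamma_t(a')\big)$, so $\omega\le\Delta_t$. For every arm $a'$,

$$\mu_t(a')-\mu_t(a)\le\big(\Gamma_t(a)-\Gamma_t(a')\big)+\big(\Gamma_t(a')+\omega\big)+\big(\Gamma_t(a)+\omega\big)=2\Gamma_t(a)+2\omega.$$

Suppose $\omega>g$, and let $a'$ attain $\omega$. Its error $\omega+\Gamma_t(a')$ lies in $[\gamma,2\gamma)$ for some $\gamma\in\mathcal G$. Then $a'\in\mathcal A_t^\gamma$, the round is $\gamma$-bad, and $\omega\le2\gamma\le2F_t$. ∎

### B.2 Audit Phase

Throughout this subsection we condition on $\mathcal C$, so the probes and weights are deterministic. We imagine the audit continued to round $T$. The actual phase is an initial segment of this run.

**Lemma 3** (Weights stay bounded). *Fix a scale $\gamma$.*

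*(i) For every $t\le T+1$ we have $\sum_uw_t(u)\le n/T$. Moreover, $\sum_im_i\le1$.*

*(ii) For every $t$, with the sum taken over probes completed by the end of round $t$,*
$$\gamma\cdot\#\{s\le t:s\text{ is }\gamma\text{-bad}\}\lesssim\ell W\Big(1+\sum_i\phi_i(\theta^\star)\Big).$$

*Proof.* (i) The bound holds initially. Suppose it holds at the start of rounds $1,\dots,t$. Number the probes completed by the end of round $t$ as $1,\dots,N$, in processing order.

An owner's weight cannot increase while its probe is unfinished, so $m_i\le w_s(u_i)$ for every $s\in i$. Therefore

$$n\sum_{i\le N}m_i\le\sum_{s\le t}\sum_uw_s(u)\le n.$$

Doubling a weight adds mass $m_i$. The later multiplications, including that of step $i$, scale this mass by $e^{-z_i}$, where $z_i=\beta\sum_{j=i}^N\phi_j(u_i)$. Hence

$$\sum_uw_{t+1}(u)\le\frac n{2T}+\sum_{i\le N}m_ie^{-z_i}.\tag{7}$$

The indices $i$ for which $\phi_j(u_i)=1$ for some $j\ge i$ contribute at most $e^{-\beta}\le1/(4T)$ in total.

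For the other indices, write $D_j(\theta)=\langle X_j,(\theta,1)\rangle$, where $X_j\in\mathbb R^{d+1}$ and $\|X_j\|_2^2\le2$. Define the reverse-time Gram matrices

$$A_i=\frac{I}{2S^2}+\beta n\sum_{j=i}^Nm_jX_jX_j^\top.$$

No term of $z_i$ is truncated, so $\|(u_i,1)\|_{A_i}^2\le1+z_i\le e^{z_i}$. By Cauchy–Schwarz,

$$\gamma^2/4\le D_i(u_i)^2\le\|X_i\|_{A_i^{-1}}^2\,e^{z_i}.$$

The matrix determinant lemma gives

$$\beta nm_i\|X_i\|_{A_i^{-1}}^2=1-\frac{\det A_{i+1}}{\det A_i}\le\log\frac{\det A_i}{\det A_{i+1}}.$$

These logarithms are nonnegative and sum to at most $(d+1)\log(1+4S^2\beta n)\le2d\ell$. The other indices therefore contribute at most

$$\frac{8d\ell}{\gamma^2\beta n}=\frac{d^2}{4g^2\gamma^2Tn}\le\frac n{4T}.$$

Substituting both contributions in (7) completes the induction.

(ii) Since $1/T\le\gamma/2$, the candidate $\theta^\circ$ is active in every $\gamma$-bad round. If it has completed $J$ probes, there have been at most $n(J+1)$ such rounds. Its weight is at most $n/T$ by (i), so

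$$J\log2\le\log(2|\Theta|)+\beta\sum_i\phi_i(\theta^\circ).$$

Now $\phi_i(\theta^\circ)\le2\phi_i(\theta^\star)+2nm_i/T^2$ and $\beta\ge32d\ell$. Hence $J+1\lesssim\beta(1+\sum_i\phi_i(\theta^\star))$. Finally, $\gamma n\beta\le64\ell W$ by (4). ∎

**Lemma 4** (Audit guarantees). *With probability at least $1-5T\ell e^{-\ell}$ the following hold, with sums taken over the audit phase.*

*(i) $\sum_t\Gamma_t(a_t)=\tilde O(d/g)$.*

*(ii) $\sum_tF_t=\tilde O(W)$.*

*(iii) If $\mathcal E\le d$, the phase lasts through round $T$.*

*Proof.* **Sampling cost.** Integration gives $\mathbb Eq(w,U)\le w(1+\log n)\le w\ell$. By Lemma 3(i) and (4), $\mathbb EQ_t\le4\ell$. By (F1), $Q_t\le H$ for all $t$, except with probability $Te^{-\ell}$. We work on this event, which depends only on the $U_i$.

Fix a scale. The variables $n^{-1}\sum_{t\in i}q_{t,i}$, over both complete and incomplete probes, are independent and lie in $[0,1]$. Their total mean is at most $\ell$, so by (F1) their sum is at most $3\ell$.

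Given the $U_i$, executions in different rounds are independent, and their expected number at this scale is at most $3n\ell/H\le n$. By (F1) there are at most $2n+\ell$ of them. Each has $\Gamma_t(a_t)\le2\gamma$. Summing over scales proves (i), with additional failure probability $2\ell e^{-\ell}$.

**Accuracy of alarms.** Write $D_i=D_i(\theta^\star)\in[-1,1]$, and note that $q_i\le q_{t,i}$ for $t\in i$. Summing over all scales, $\sum_inq_i\le\sum_tQ_t\le HT$. Thus at most $T$ complete probes have $nq_i\ge\Lambda$.

For such a probe, given all the uniform variables, $\hat D_i$ has mean $D_i$ and is an average of $n$ independent terms. Each term has absolute value and second moment at most $H/q_i$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,

$$|\hat D_i-D_i|\le\sqrt{\frac{2H\ell}{nq_i}}+\frac{4H\ell}{3nq_i}\le\frac12\sqrt{\frac\Lambda{nq_i}}.$$

Call a complete probe *strong* if $nq_iD_i^2\ge4\Lambda$, and *visible* if $nq_iD_i^2\ge\Lambda/4$. Except with probability $2Te^{-\ell}$, every strong probe raises an alarm and every alarm comes from a visible probe. Each of the two properties depends only on the probe's own $U_i$. We can therefore apply (F1) to their counts without further conditioning.

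**Detection.** If $nD_i^2\ge4\Lambda$, then $i$ is strong with probability $\min\{1,nm_iD_i^2/(4\Lambda)\}$. Otherwise $\phi_i(\theta^\star)\le4\Lambda m_i$. In both cases,

$$\Pr(i\text{ is strong})\ge\frac{\phi_i(\theta^\star)}{4\Lambda}-m_i.$$

Let $\Phi_t$ be the sum of $\phi_i(\theta^\star)$ over the probes of all scales completed by the end of round $t$. This quantity is deterministic. If it never reaches $28\Lambda\ell$, Lemma 3(ii) gives (ii).

Otherwise let $t^*$ be the first round at which it does. The expected number of strong probes completed by then is at least $7\ell-|\mathcal G|\ge6\ell$. By (F1), except with probability $e^{-\ell}$, there are at least $2\ell$ of them, so the phase ends by round $t^*$. Lemma 3(ii) at $t^*-1$, together with $F_{t^*}\le2$, gives (ii).

**False alarms.** Probe $i$ is visible with probability at most $4nm_iD_i^2/\Lambda$, and $nD_i^2\le\sum_{t\in i}\Delta_t^2$. By Lemma 3(i) and (4), the expected number of visible probes is at most

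$$\frac4\Lambda\sum_\gamma\sum_t\Delta_t^2\sum_uw_t(u)\le\frac{16\,\mathcal E}{\Lambda d}.$$

If $\mathcal E\le d$, this is at most one. By (F1), except with probability $e^{-\ell}$, fewer than $2\ell$ probes are visible. This proves (iii). ∎

### B.3 Certification Phase

**Lemma 5** (Tolerant testing in any norm). *Let $\mathcal X$ be a finite subset of the Euclidean unit ball of $\mathbb R^d$, and put $\|\delta\|_{\mathcal X}=\max_{x\in\mathcal X}|\langle x,\delta\rangle|$. Let $Y_j=\delta+\zeta_j$ for $j=1,2$, where $\delta$ is fixed and $\zeta_1,\zeta_2$ are independent. Assume that*

$$\Pr(|\langle y,\zeta_j\rangle|>1+z)\le2e^{-z^2/2}\quad\text{for all }\|y\|_2\le1,\ z\ge0.\tag{8}$$

*For $k\in[\sqrt d,d]$, put $\tau=C_0\sqrt{k\ell}$ and $\kappa=C_0d\ell/k$, with $C_0$ sufficiently large. There is a test based on $\mathcal X,Y_1,Y_2$ such that, with probability at least $1-10e^{-\ell}$, acceptance implies $\|\delta\|_{\mathcal X}\le13\tau$ and rejection implies $\|\delta\|_{\mathcal X}>\tau/\kappa$.*

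*Proof.* Project all vectors onto the span of $\mathcal X$, and accept if the span is trivial. We may then treat $B=\mathrm{conv}(\pm\mathcal X)$ as a convex body. Its polar $B^\circ$ is the unit ball of $\|\cdot\|_{\mathcal X}$.

Take $A$ from (F3), scaled so that $\mathsf w(AB)=c\sqrt k$ with $c$ small. Then $\mathsf w(A^{-\top}B^\circ)\lesssim d\ell/\sqrt k$. Sudakov's inequality gives sets $\mathcal P\subset B$ and $\mathcal N\subset(\tau/\kappa)B^\circ$, each of size at most $e^k$, such that:

- every $x\in B$ has some $x'\in\mathcal P$ with $\|A(x-x')\|_2\le1$;
- every $y\in(\tau/\kappa)B^\circ$ has some $z\in\mathcal N$ with $\|A^{-\top}(y-z)\|_2\le\tau$.

Put $\Sigma=(I+A^\top A)^{-1}$, so that $\Sigma\preceq I$ and $\Sigma\preceq(A^\top A)^{-1}$. The two approximations then satisfy $\|x-x'\|_{\Sigma^{-1}}\le\sqrt5$ and $\|y-z\|_\Sigma\le\tau$. The test accepts if and only if

$$\max_{x'\in\mathcal P}|\langle x',Y_1\rangle|\le2\tau\quad\text{and}\quad\min_{z\in\mathcal N}(Y_1-z)^\top\Sigma(Y_2-z)\le4\tau^2.$$

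By (8) and a union bound, except with probability $6e^{-\ell}$,

$$|\langle x',\zeta_1\rangle|\le\tau,\qquad|(\delta-z)^\top\Sigma\zeta_j|\le\tau\|\delta-z\|_\Sigma$$

for all $x'\in\mathcal P$, $z\in\mathcal N$ and $j$. Applying (8) on a $1/2$-net of the sphere gives $\|\zeta_1\|_2\lesssim\sqrt{d+\ell}$, except with probability $2e^{-\ell}$. Conditioning on $\zeta_1$ then gives, except with probability $2e^{-\ell}$,

$$|\zeta_1^\top\Sigma\zeta_2|\le C\sqrt{(d+\ell)\ell}\le\tau^2.$$

The last step uses $k\ge\sqrt d$. On these events, with $r_z=\|\delta-z\|_\Sigma$, the quadratic statistic at $z$ is within $2\tau r_z+\tau^2$ of $r_z^2$.

If $\|\delta\|_{\mathcal X}\le\tau/\kappa$, then some $r_z\le\tau$, and both acceptance conditions hold.

Conversely, suppose the test accepts. Then some $z$ has $r_z^2-2\tau r_z\le5\tau^2$, so $r_z\le3.5\tau$. For every $x\in B$, with approximant $x'$,

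$$|\langle x,\delta\rangle|\le|\langle x',\delta\rangle|+|\langle x-x',\delta-z\rangle|+|\langle x-x',z\rangle|\le3\tau+3.5\sqrt5\,\tau+2\tau/\kappa\le13\tau.\qquad∎$$

**Lemma 6** (One stage). *With probability at least $1-10T\ell e^{-\ell}$, stage $k$, if reached, satisfies*

$$\sum_t\Gamma_t(a_t)=\tilde O(dk/g),\qquad\sum_tF_t\le W+\tilde O(dk/g),$$

*with sums taken over the stage. On the same event, if its counter reaches $W$, then $Wk/d\lesssim\ell\sqrt{T\mathcal E}$.*

*Proof.* Condition on $\mathcal C$ and the history before the stage, and imagine the stage continued to round $T$. Its actions and Gram matrices are then deterministic, and the two data sets have independent rewards.

Consider a test at scale $\gamma>\gamma_t$. Every $a\in\mathcal A_t^\gamma$ has $\|e_t(a)\|_M\le\sqrt2\gamma/(20\tau_k)\le\gamma/(14\tau_k)$, so $\mathcal X$ lies in the unit ball. Put

$$\delta=M^{-1/2}(\theta^\star-\bar\theta_t),\qquad\zeta_j=M^{-1/2}(\hat\theta_j-\theta^\star).$$

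For $\|y\|_2\le1$ let $y'=M^{-1/2}y$, so that $\|y'\|_{V_j^{-1}}\le1$. Writing $\varepsilon$ for the reward noise and summing over data set $j$,

$$\langle y,\zeta_j\rangle=y'^\top V_j^{-1}\sum e\,\varepsilon-S^{-2}y'^\top V_j^{-1}\theta^\star.$$

The first term is $1$-subgaussian, and the second has absolute value at most one. Thus (8) holds. Take a union bound in Lemma 5 over the at most $T\ell$ tests. Since

$$\|\delta\|_{\mathcal X}=\frac{14\tau_k}\gamma\max_{a\in\mathcal A_t^\gamma}|\mu_t(a)-\hat\mu_t(a)|,$$

acceptance shows that the round is not $\gamma$-bad, and rejection shows that $\gamma\le14\kappa\Delta_t$.

Round $t$ increases $\log\det V_1+\log\det V_2$ by at least $\log(1+\gamma_t^2/(400\tau_k^2))$. The total increase is at most $2d\ell$. Every nonzero $\gamma_t$ is at least $g$, so

$$\sum_t\gamma_t\le\frac1g\sum_t\gamma_t^2\lesssim\frac{d\ell\tau_k^2}g=\tilde O(dk/g).$$

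We have $\Gamma_t(a_t)\le2\gamma_t$. Also, $F_t$ is at most $2\gamma_t$ plus the counter's increment in round $t$, and the counter never exceeds $W+2$ during the stage. This proves the first two claims.

The increment in round $t$ is at most twice the largest rejected scale, hence at most $28\kappa\Delta_t$. If the counter reaches $W$, then $W\le28\kappa\sum_t\Delta_t\le28\kappa\sqrt{T\mathcal E}$, which is the last claim. ∎

### B.4 Proofs of the Theorems

*Proof of Theorem 1.* Intersect the events of Lemmas 1 and 4, Lemma 6 for the at most $\ell$ stages, and (F2) for the fallback phase. The total failure probability is at most $20T\ell^2e^{-\ell}\le\alpha$.

**Worst-case bound.** Use the term $g+2F_t$ in Lemma 2. The terms $g$ sum to at most $W$. The audit phase costs $\tilde O(W)$ by Lemma 4. Each stage costs $\tilde O(W)$ by Lemma 6, since $dk/g\le d^2/g\le W$. The fallback costs $\tilde O(d\sqrt T)$. Hence $R_T=\tilde O(W)$.

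**Accuracy-dependent bound.** Use the term $\Delta_t$ in Lemma 2, and put $E=\sqrt{T\mathcal E}\ge\sum_t\Delta_t$. It remains to bound the terms $\Gamma_t(a_t)$ and the fallback regret.

- The audit phase contributes $\tilde O(d/g)$.
- The first stage is reached only if $\mathcal E>d$. Its contribution is $\tilde O(d^{3/2}/g)$, and $d^{3/2}/g\le\sqrt{dT}\le E$.
- Stage $2k$ is reached only if the counter of stage $k$ reached $W$. Its contribution is $\tilde O(dk/g)$, and $dk/g\le Wk/d\lesssim\ell E$.
- The fallback is reached only after a stage with $k>d/2$ has ended. Then $d\sqrt T\le W\lesssim\ell E$.

Thus $R_T=\tilde O(E+dT/W)$. Lemma 1 gives $E=\tilde O(bT+\sigma_s\sqrt{dT}+1)$, and $dT/W\ge1$. ∎

*Proof of Theorem 2.* The arms $h_t$ have total regret at most $2\sum_t\Delta_t\le2\sqrt{T\mathcal E}$. Lemma 1 then gives (a).

For (b), work also on the event in (F2), and write $\rho_t=\rho_t(a_t)$. By optimism, the regret in round $t$ is at most $g+2\min\{1,\rho_t\}$. These terms sum to $W+\tilde O(d\sqrt T)$.

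If $a_t\ne h_t$, the selection rule gives

$$\mu_t(h_t)-\mu_t(a_t)\le\min\{1,2\rho_t-g\}\le\min\{1,\rho_t^2\}/g.$$

So the total loss relative to the arms $h_t$ is at most $8d^2\ell^2/g$. Add the regret of those arms. ∎

*Proof of Theorem 3.* Put $p=d-1$ and $\theta^\star=(1/2,\vartheta)$ with $\vartheta\in\mathbb R^p$. All rewards are Bernoulli with means in $[1/4,3/4]$. On this interval, $\mathrm{kl}(x,y)\le\frac{16}3(x-y)^2$.

**Part (a).** Use the features $(1,x)$ with $x\in\{\pm p^{-1/2}\}^p$, and draw $\vartheta$ uniformly from $\{\pm\epsilon\}^p$. Consider two score models.

1. All scores equal $1/2$, and $\epsilon=\frac18\min\{\sqrt{p/T},\ b/\sqrt p\}$.
2. For $\sigma_s>0$, the scores are $1/2+\langle x,\vartheta+\sigma_sG_t\rangle$ with independent standard Gaussian vectors $G_t$, and $\epsilon=\frac18\min\{\sqrt p,\sigma_s\}/\sqrt T$.

Both satisfy Assumptions 1–3. Flip one coordinate of $\vartheta$. The KL divergence between the two laws of the history is at most $22T\epsilon^2/p$, plus $2T\epsilon^2/\sigma_s^2$ in the second model. In both cases it is at most $3/8$, so the total variation distance is below $1/2$.

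Consequently, each coordinate of each played $x$ has the wrong sign with probability at least $1/4$. A wrong sign costs $2\epsilon/\sqrt p$, so the average regret is at least $\epsilon\sqrt p\,T/2$. Take the larger of the two resulting bounds.

**Part (b).** This is the argument of Lattimore (2015). Let $\gamma=4W/T\le1/32$. Arm $0$ has feature $(1+2\gamma,0)$ and score $1/2+\gamma$. For $1\le i\le p$, arm $i$ has feature $(1,\mathbf e_i)$ and score $1/2$, where $\mathbf e_i$ is a standard basis vector. The scores are exact when $\vartheta=0$. They have bias $2\gamma=8W/T$ when $\vartheta=2\gamma\mathbf e_i$.

Let $N_i$ count the pulls of arm $i$, and suppose $\mathbb E_0N_i<1/(44\gamma^2)$. Then $\mathbb E_0N_i\le T/4$, and the KL divergence from the law under $\vartheta=0$ to the law under the $i$th alternative is below $1/2$. Pinsker's inequality gives $\mathbb E_iN_i<3T/4$. The regret under that alternative then exceeds $\gamma T/4=W$, a contradiction. Hence

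$$\mathbb E_0R_T=\gamma\sum_i\mathbb E_0N_i\ge\frac p{44\gamma}=\frac{pT}{176W}.$$

**Part (c).** By (b) we may assume $p\ge64$. Keep $\gamma$ and arm $0$ as above. Put the uniform prior on $\vartheta\in\{\pm\epsilon\}^p$, where $\epsilon\sqrt p=8\gamma$.

Before round $t$, compute the posterior mean of $\vartheta$ from the played features and rewards. Let $\nu_t$ be a unit vector parallel to it, or a fixed unit vector if it vanishes. Besides arm $0$, offer the features $(1,x)$, where $x$ ranges over a finite $1/2$-net of the unit sphere of $\nu_t^\perp$. Give these arms the score $1/2$. This rule defines an instance for each $\vartheta$, including $\vartheta=0$, for which the scores are exact.

Under the prior mixture $\bar P$, every arm other than $0$ has predictive reward law Bernoulli$(1/2)$. By induction, the history $\mathcal H$ has the same law under $\bar P$ as under $\vartheta=0$. If $N$ counts the pulls of arms other than $0$, it follows that $\mathbb E_0R_T=\gamma\,\bar{\mathbb E}N$.

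Let $\vartheta^{(i)}$ be $\vartheta$ with coordinate $i$ flipped. Independence of the coordinates and convexity of the KL divergence bound the mutual information:

$$I(\vartheta;\mathcal H)\le\sum_iI(\vartheta_i;\mathcal H\mid\vartheta_{-i})\le\sum_i\mathbb E_\vartheta\,\mathrm{KL}(P_\vartheta\|P_{\vartheta^{(i)}})\le22\epsilon^2\,\bar{\mathbb E}N.$$

Suppose $\bar{\mathbb E}N\le p/(704\epsilon^2)$, so that the information is at most $p/32$. For each fixed unit vector $\nu$, subgaussianity gives $\mathbb E\exp(\langle\nu,\vartheta\rangle^2/(4\epsilon^2))\le\sqrt2$. Since $\nu_t$ is a function of $\mathcal H$, the Donsker–Varadhan inequality gives

$$\bar{\mathbb E}\langle\nu_t,\vartheta\rangle^2\le4\epsilon^2(p/32+1)\le\tfrac3{16}p\epsilon^2.$$

By Markov's inequality, with probability at least $3/4$ the projection of $\vartheta$ onto $\nu_t^\perp$ has norm at least $4\gamma$. Some offered arm then has mean at least $1/2+2\gamma$, so arm $0$ has regret at least $\gamma$. Thus

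$$W\ge\bar{\mathbb E}R_T\ge\gamma(3T/4-\bar{\mathbb E}N),$$

which forces $\bar{\mathbb E}N\ge T/2$. Whether or not the supposition holds, we obtain

$$\mathbb E_0R_T\ge\gamma\min\Big\{\frac T2,\ \frac p{704\epsilon^2}\Big\}\gtrsim\min\Big\{W,\ \frac{d^2T}W\Big\}=\frac{d^2T}W.\qquad∎$$
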